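# Comparison of exponential and Legendre Krasovskii functionals for linear coupled differential-difference systems with one delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine when one space of exponential polynomials (a *dictionary*), used to parameterize a Krasovskii functional, certifies the stability and dissipativity of every system that another dictionary certifies. We consider linear coupled differential-difference systems with one constant delay, and functionals without derivative terms. If arbitrary $\mathbb L^2$ kernels are allowed, the answer is inclusion of the two spaces. For systems without distributed terms, the question is decided by a single linear matrix inequality (LMI) that involves only the two dictionaries. When this LMI fails, a system with at most twelve states separates them. On the same class of systems, every $d$-dimensional dictionary whose exponents satisfy $|\operatorname{Re}\lambda|\ge\zeta|\lambda|$, with $\zeta>0$, can be replaced by the first $\lceil16d/\zeta\rceil$ Legendre polynomials. This number does not depend on the system, the delay or the stability margin. The order $d/\zeta$ is optimal for $d\ge2$, and no finite number of polynomials can replace a sinusoid. Nonnegativity of the functional is imposed exactly, rather than through the usual lower bound. For the Legendre functionals above, we prove that it is still an LMI of the usual size.

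## 1. Introduction

A coupled differential-difference system (CDDS) consists of a differential equation and a difference equation connected through a delay line. This class contains the usual retarded and neutral systems (Gu & Liu, 2009). Its stability and dissipativity are commonly verified by a Krasovskii functional that depends on finitely many moments of the delayed signal.

The standard choice is to take moments against Legendre polynomials, which gives a hierarchy of LMIs (Seuret & Gouaisbaut, 2015; Seuret *et al.*, 2015). Bajodek *et al.* (2022) proved that every exponentially stable retarded system with one pointwise delay satisfies these LMIs at some order, which depends on the system. Many comparisons between delay LMIs are also known, typically equivalences or monotonicity along nested families; see Xu & Lam (2007) and Gyurkovics & Takács (2016). Orderings of whole classes of certificates have been studied for slope-restricted nonlinearities (Carrasco *et al.*, 2013) and for switched systems (Philippe & Jungers, 2019).

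In Feng & Nguang (2016) and Feng *et al.* (2017), the polynomials are replaced by any solution of $\boldsymbol f'=M\boldsymbol f$. The latter paper gives examples in which trigonometric functions do much better than polynomials, and it asks whether its hierarchy results require orthogonality. This freedom raises a more basic question: *when is one choice of $\boldsymbol f$ at least as good as another on every system?* To our knowledge, it has not been studied.

In this paper, we answer the question for the one-delay functional (89) of Feng *et al.* (2017), which is the one used in their first comparison with Legendre polynomials.

- With arbitrary kernels, one dictionary dominates another exactly when it contains it (Theorem 1).
- Without distributed terms, domination is equivalent to one small LMI (Theorem 2).
- Without distributed terms, $d$ exponential polynomials with damping ratio at least $\zeta$ are dominated by $\lceil16d/\zeta\rceil$ polynomials. This is optimal up to an absolute constant for $d\ge2$, and sinusoids are never dominated (Theorem 3).

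Unlike the order in Bajodek *et al.* (2022), the order in Theorem 3 serves at once for all systems certified by the given dictionary, in all dimensions.

We use the known reading of Krasovskii LMIs as frequency-domain multiplier tests (Zhang *et al.*, 2001; Pfifer & Seiler, 2015). Other borrowed ideas are credited where they appear.

### Notation

We write $|a|_Q^2=a^*Qa$ and $\|\psi\|_R^2=\int|\psi(\tau)|_R^2\,\mathsf d\tau$, and omit the subscript for the identity matrix. Integrals are over $[-r,0]$ unless stated otherwise. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and the diagonal sum, and $\mathbf{Sy}(X)=X+X^\top$. The orthogonal projection of $\mathbb L^2$ onto $\mathcal F$ is $\Pi_{\mathcal F}$, and $\mathcal F_{\mathbb C}$ is the complexification of $\mathcal F$. The space of polynomials of degree less than $N$ is $\mathcal P_N$. Real quadratic forms are extended to complex vectors as Hermitian forms.

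## 2. Preliminaries and problem formulation

Fix $r>0$ and consider the CDDS

$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2y(t-r)+\int A_3(\tau)y(t+\tau)\,\mathsf d\tau+D_1w(t),\\
y(t)&=A_4x(t)+A_5y(t-r),\\
z(t)&=C_1x(t)+C_2y(t-r)+\int C_3(\tau)y(t+\tau)\,\mathsf d\tau+D_2w(t),
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^\nu$. The entries of the *kernels* $A_3,C_3$ belong to $\mathbb L^2$. Each system comes with a quadratic supply rate $s(z,w)$ such that $s(z,0)\le0$, which covers $\mathbb L^2$ gain and passivity. For stability alone, $z$, $w$ and $s$ are omitted. *Stable* means exponentially stable in $\mathbb R^n\times\mathbb L^2$ when $w=0$.

A *dictionary* is a finite-dimensional space $\mathcal F$ of real smooth functions on $[-r,0]$ that is closed under differentiation. The zero space is allowed. Let the column $\boldsymbol f$ be an orthonormal basis of $\mathcal F$, so that $\boldsymbol f'=M\boldsymbol f$. The $d=\dim\mathcal F$ eigenvalues of $M$ are the *exponents* of $\mathcal F$. The entries of $\boldsymbol f(\tau)=\mathsf e^{M\tau}\boldsymbol f(0)$ are linearly independent, so $(M,\boldsymbol f(0))$ is controllable.

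Given $P=P^\top$ and $Q,R\succ0$, the associated functional is

$$
v(\xi,\psi)=\eta^\top P\eta+\int\psi^\top(\tau)\,[Q+(\tau+r)R]\,\psi(\tau)\,\mathsf d\tau,\qquad
\eta=\begin{bmatrix}\xi\\ m\end{bmatrix},\quad m=\int\boldsymbol f\otimes\psi\,\mathsf d\tau. \tag{2}
$$

Let $\dot\xi,y,z$ denote the right-hand sides of (1) when $x(t),y(t-r),y(t+\cdot),w(t)$ are replaced by independent variables $\xi,u,\psi,w$. Put

$$
\dot m=\boldsymbol f(0)\otimes y-\boldsymbol f(-r)\otimes u-(M\otimes I_\nu)m, \tag{3}
$$

$$
\Sigma_{Q,R}(y,u,\psi)=|y|_{Q+rR}^2-|u|_Q^2-\|\psi\|_R^2 .
$$

Along the solutions of (1), $\dot v-s$ is equal almost everywhere to the form $\mathcal D$ in the condition

$$
\mathcal D:=2\eta^\top P\dot\eta+\Sigma_{Q,R}(y,u,\psi)-s(z,w)<0\qquad\text{for all }(\xi,u,\psi,w)\ne0. \tag{4}
$$

The component of $\psi$ orthogonal to $\mathcal F$ and to the kernels enters $\mathcal D$ only through $-\|\psi\|_R^2$. Hence (4) is a finite LMI in $(P,Q,R)$, and it makes $\mathcal D$ uniformly negative definite.

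**Definition 1.** The dictionary $\mathcal F$ *certifies* (1) if some functional (2) satisfies (4) and $v\ge0$. We write $\mathcal F\sqsubseteq\mathcal G$ if $\mathcal G$ certifies every system without distributed terms ($A_3=0$, $C_3=0$) that $\mathcal F$ certifies, for all dimensions and supply rates.

**Remark 1.** The integral inequality of Feng *et al.* (2017, Lemma 3) is Bessel's inequality for the span of $\mathcal F$ and the kernels. Therefore (4) is equivalent to their dissipation LMI for (2), with least-squares approximation coefficients. They ensure $v\ge0$ by the sufficient condition

$$
P+\big(\mathsf O_n\oplus(I_d\otimes Q)\big)\succ0. \tag{5}
$$

Definition 1 does not depend on the choice of such a lower bound. All the separating systems constructed below satisfy (5) as well.

## 3. Mathematical preliminaries

**Lemma 1.** *Assume (4). Then $v\ge0$ if and only if (1) is stable. In that case $v(\xi,\psi)>0$ for all $(\xi,\psi)\neq0$.*

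*Proof.* For $w=0$ we have $\dot v\le-\epsilon(|x(t)|^2+\|y(t+\cdot)\|^2)$ with some $\epsilon>0$. If (1) is stable, integration over $[0,\infty)$ gives $v>0$ at every nonzero state. If $v\ge0$, every trajectory is square integrable, and Datko's lemma (Curtain & Zwart, 1995, Section 5.1) gives stability. □

### 3.1. A frequency-domain form of the LMI

We use two versions of the Kalman–Yakubovich–Popov (KYP) lemma. Let $A,B$ be real matrices, let $\Theta(a,b)$ be a real quadratic form, and consider $2a^\top X(Aa+Bb)+\Theta(a,b)$.

- Some $X=X^\top$ makes this form negative definite if and only if $\Theta(a,b)<0$ for all complex $(a,b)\ne0$ such that either $a=0$, or $\mathrm i\omega a=Aa+Bb$ for some real $\omega$ (Iwasaki & Hara, 2005).
- If $(A,B)$ is controllable, some $X=X^\top$ makes it negative semidefinite if and only if $\Theta((\mathrm i\omega I-A)^{-1}Bb,b)\le0$ for all complex $b$ and all real $\omega$ at which the inverse exists (Willems, 1971).

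A complex triple $(y,u,\psi)$ is called an *$\mathcal F$-tone* at the frequency $\omega\in\mathbb R$ if $\dot m=\mathrm i\omega m$ in (3). Equivalently,

$$
\int(f'+\mathrm i\omega f)\psi\,\mathsf d\tau=f(0)y-f(-r)u\qquad\text{for all }f\in\mathcal F. \tag{6}
$$

The triple $(1,\mathsf e^{-\mathrm i\omega r},\mathsf e^{\mathrm i\omega\tau})$, which comes from the true delay, is a tone for every dictionary.

**Lemma 2.** *Given $Q,R\succ0$, there exists $P$ satisfying (4) if and only if*

$$
\Sigma_{Q,R}(y,u,\psi)-s(z,w)<0 \tag{7}
$$

*for all complex $(\xi,u,\psi,w)\ne0$ of the following two kinds:*

*(a) for some real $\omega$, $\dot\xi=\mathrm i\omega\xi$ and $(y,u,\psi)$ is an $\mathcal F$-tone at $\omega$;*

*(b) $\xi=0$ and $\Pi_{\mathcal F}\psi=0$.*

*Proof.* Restrict $\psi$ to the span of $\mathcal F$ and the kernels. Then apply the strict KYP lemma with state $\eta$ and input $(u,w,\psi-\Pi_{\mathcal F}\psi)$. □

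We call $\omega$ *regular* for $\mathcal F$ if $\mathrm i\omega$ is not an exponent. In that case $f\mapsto f'+\mathrm i\omega f$ is a bijection of $\mathcal F_{\mathbb C}$. Hence (6) has exactly one solution $\psi=p_{\mathcal F}(\omega;y,u)$ with entries in $\mathcal F_{\mathbb C}$. For scalar $y,u$ we define

$$
\begin{aligned}
E_{\mathcal F}(\omega;y,u):=\|p_{\mathcal F}(\omega;y,u)\|^2
&=\big|(\mathrm i\omega I+M)^{-1}\big(\boldsymbol f(0)y-\boldsymbol f(-r)u\big)\big|^2\\
&=\sup_{0\ne f\in\mathcal F_{\mathbb C}}\frac{|f(0)y-f(-r)u|^2}{\|f'+\mathrm i\omega f\|^2}.
\end{aligned}\tag{8}
$$

The last two expressions follow from (3) and (6), respectively.

### 3.2. Exact positivity of the Legendre functional

The next lemma shows that, for polynomials, Definition 1 is a pair of LMIs with the sizes of (4) and (5). Its proof uses the Legendre-tau model of Ito & Teglas (1986) and a homotopy of the kind used by Megretski & Rantzer (1997). For a related positivity test on the complete functional, see Bajodek *et al.* (2023).

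**Lemma 3.** *Let $\mathcal F=\mathcal P_N$ with $N\ge1$, let the kernels have entries in $\mathcal P_N$, and assume (4). Then $v\ge0$ if and only if*

$$
P+\big(\mathsf O_n\oplus(I_N\otimes Q+W\otimes R)\big)\succ0,\qquad W=\int(\tau+r)\boldsymbol f\boldsymbol f^\top\mathsf d\tau. \tag{9}
$$

*Proof.* Condition (9) says that $v$ is positive definite on $\mathbb R^n\times\mathcal P_N^\nu$. It is necessary by Lemma 1.

Conversely, assume (9). Let $\ell$ be the Legendre polynomial of degree $N$ on $[-r,0]$ with $\ell(0)=1$. Consider the model with state $p\in\mathcal P_N^\nu$, input $y$ and output $u$ given by

$$
c=y-p(0),\qquad \tilde p=p+c\ell,\qquad \dot p=\tilde p\,',\qquad u=\tilde p(-r).
$$

Since $\ell\perp\mathcal P_N$, the moments of $p$ obey (3). Also, $(\tau+r)\tilde p\,'-Nc\ell$ has degree less than $N$. Integration by parts therefore gives

$$
\begin{aligned}
\frac{\mathsf d}{\mathsf dt}\|p\|_Q^2&=|y|_Q^2-|u|_Q^2,\\
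\frac{\mathsf d}{\mathsf dt}\int(\tau+r)|p|_R^2\,\mathsf d\tau&=r|y|_R^2-\|\tilde p\|_R^2-2N\|c\ell\|_R^2\le r|y|_R^2-\|p\|_R^2 .
\end{aligned}\tag{10}
$$

Taking only $u$ nonzero in (4) gives $A_5^\top QA_5\prec Q$. The model has feedthrough $(-1)^N$, so substituting it for the delay line in (1) gives a well-posed ODE. By (4), (9) and (10), $v(x,p)$ is a strict Lyapunov function for this ODE when $w=0$.

By (10), the model itself is stable. Let $\theta_0(\lambda)$ and $p_0(\lambda)$ be its transfer functions to $u$ and $p$ in one channel. They are bounded and analytic for $\operatorname{Re}\lambda\ge0$. Applying (10) to sinusoidal solutions gives $|\theta_0(\mathrm i\omega)|=1$ and $\|p_0(\mathrm i\omega)\|^2\le r$. For $\vartheta\in[0,1]$, put

$$
\theta_\vartheta=(1-\vartheta)\theta_0+\vartheta\mathsf e^{-\lambda r},\qquad p_\vartheta=(1-\vartheta)p_0+\vartheta\mathsf e^{\lambda\tau},
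$$

$$
\Delta_\vartheta(\lambda)=\det\begin{bmatrix}\lambda I-A_1&-A_2\theta_\vartheta-\int A_3p_\vartheta\,\mathsf d\tau\\-A_4&I-A_5\theta_\vartheta\end{bmatrix}.
$$

At $\lambda=\mathrm i\omega$, the triple $(y,\theta_\vartheta y,p_\vartheta y)$ is a tone, and $\Sigma_{Q,R}\ge0$ on it by convexity. Hence Lemma 2 excludes imaginary zeros of $\Delta_\vartheta$.

In the right half-plane $|\theta_\vartheta|\le1$, so $(I-A_5\theta_\vartheta)^{-1}$ is uniformly bounded and the zeros of $\Delta_\vartheta$ there lie in a fixed disc. By the argument principle, their number does not depend on $\vartheta$. It is zero for $\vartheta=0$, because the ODE is stable.

Thus (1) has no characteristic root with $\operatorname{Re}\lambda\ge0$, and its resolvent is bounded on that half-plane. It is therefore stable (Curtain & Zwart, 1995, Section 5.1), and Lemma 1 gives $v\ge0$. □

### 3.3. Certified systems with prescribed tones

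**Lemma 4.** *Let $Q,R\succ0$. Let $\omega_1,\dots,\omega_K$ be nonzero frequencies, regular for $\mathcal F$, with distinct absolute values. Suppose that $y_k,u_k\in\mathbb C^\nu$ satisfy*

$$
\Sigma_{Q,R}\big(y_k,u_k,p_{\mathcal F}(\omega_k;y_k,u_k)\big)<0,\qquad k=1,\dots,K. \tag{11}
$$

*Then there is a real system*

$$
\dot x(t)=A_1x(t)+A_2y(t-r),\qquad y(t)=A_4x(t) \tag{12}
$$

*with $n=2K$ that satisfies (4) and (5) for $\mathcal F$, together with vectors $x_k\in\mathbb C^n$ such that $\mathrm i\omega_kx_k=A_1x_k+A_2u_k$ and $A_4x_k=y_k$.*

*Proof.* Write $\mathbf M=M\otimes I_\nu$, $\mathbf R=I_d\otimes R$ and $\mathbf F=\boldsymbol f(-r)\otimes I_\nu$. Let $m_k$ be the moment vector of $p_{\mathcal F}(\omega_k;y_k,u_k)$. Set $\omega_{-k}=-\omega_k$, and define $y_{-k},u_{-k},m_{-k}$ by complex conjugation. Below, $j$ and $l$ run over $\pm1,\dots,\pm K$.

On the real $2K$-dimensional space $\{\xi:\xi_{-j}=\bar\xi_j\}$, define the system

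$$
\dot\xi_j=\mathrm i\omega_j\xi_j+\epsilon b_j^*\tilde u,\qquad \tilde u=u-\sum_lu_l\xi_l,\qquad y=\sum_ly_l\xi_l,
$$

where $\epsilon>0$ and

$$
c_j^*=-m_j^*\mathbf R(\mathrm i\omega_jI+\mathbf M)^{-1},\qquad b_j^*=u_j^*Q+c_j^*\mathbf F .
$$

The $k$th coordinate vector of the complexified state space can be taken as $x_k$.

Put $\tilde m=m-\sum_lm_l\xi_l$. By (3),

$$
\dot{\tilde m}=-\mathbf M\tilde m-\mathbf F\tilde u+O(\epsilon|\tilde u|).
$$

Let $S_{jl}=y_j^*(Q+rR)y_l-u_j^*Qu_l-m_j^*\mathbf Rm_l$. For $\psi\in\mathcal F^\nu$, we have

$$
\Sigma_{Q,R}=\sum_{j,l}S_{jl}\bar\xi_j\xi_l-2\sum_j\bar\xi_j\big(u_j^*Q\tilde u+m_j^*\mathbf R\tilde m\big)-|\tilde u|_Q^2-|\tilde m|_{\mathbf R}^2 .
$$

Define $P$ by the real quadratic form

$$
\eta^\top P\eta=\frac1\epsilon\sum_j|\xi_j|^2+\sum_{j\ne l}\frac{S_{jl}\,\bar\xi_j\xi_l}{\mathrm i(\omega_j-\omega_l)}+2\sum_j\bar\xi_jc_j^*\tilde m .
$$

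Up to a quadratic form of norm $O(\epsilon)$, its derivative is

$$
2\sum_j\bar\xi_jb_j^*\tilde u-\sum_{j\ne l}S_{jl}\bar\xi_j\xi_l-2\sum_j\bar\xi_jc_j^*\big[(\mathrm i\omega_jI+\mathbf M)\tilde m+\mathbf F\tilde u\big].
$$

By the choice of $b_j$ and $c_j$, all cross terms cancel, and

$$
\mathcal D=\sum_jS_{jj}|\xi_j|^2-|\tilde u|_Q^2-|\tilde m|_{\mathbf R}^2+O(\epsilon).
$$

Since $S_{jj}<0$ by (11), condition (4) holds for small $\epsilon$. The $(m,m)$ block of $P$ is zero and its off-diagonal block does not depend on $\epsilon$, so (5) also holds for small $\epsilon$. □

### 3.4. Integral inequalities for exponential polynomials

In this subsection, norms are taken on $[-\frac12,\frac12]$. Constructing an annihilator from a product of sinc functions is a classical device of Müntz–Szász theory (Luxemburg & Korevaar, 1971).

**Lemma 5.** *Let $\mu_1,\dots,\mu_d\in\mathbb C\setminus\{0\}$ and $\kappa\ge\prod_{k=1}^d\max(1,14d/|\mu_k|)^2$. Every solution of $\prod_k(\frac{\mathsf d}{\mathsf d\tau}-\mu_k)h=0$ satisfies*

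$$
|h(\tfrac12)|^2+|h(-\tfrac12)|^2\le\frac{\kappa^2}4\|h'\|^2,\qquad
|h(\tfrac12)-h(-\tfrac12)|^2\le\Big(1-\frac1{2\kappa^2}\Big)\|h'\|^2 . \tag{13}
$$

*Proof.* Let $T$ be the even triangular probability density on $[-\frac1{4d},\frac1{4d}]$. Let $\varrho$ be the convolution of the $d$ measures $T-\mu_k^{-2}T''$. It is an even complex measure on $[-\frac14,\frac14]$ with total mass one, and $\varrho*h=0$ for every solution $h$. Its Fourier transform is

$$
\hat\varrho(\varsigma)=\prod_{k=1}^d\left[\Big(1+\frac{\varsigma^2}{\mu_k^2}\Big)\Big(\frac{\sin(\varsigma/8d)}{\varsigma/8d}\Big)^2\right].
$$

For real $t$ we have $(\sin t/t)^2\le(1+t^2/3)^{-1}$. This follows from the Laurent series of $1/\sin^2t$ when $|t|<\pi$, and it is immediate otherwise. Since $3\cdot8^2\le14^2$, the $k$th factor has modulus at most

$$
\frac{1+\varsigma^2/|\mu_k|^2}{1+\varsigma^2/(14d)^2}\le\max(1,14d/|\mu_k|)^2 .
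$$

Thus $|\hat\varrho|\le\kappa$ on $\mathbb R$.

The function $\phi=\varrho*\mathbf 1_{[-1/4,1/4]}$ is even and supported in $[-\frac12,\frac12]$. It satisfies $\int\phi=\frac12$ and $\int\phi h'=0$, and Plancherel's theorem gives $\|\phi\|^2\le\kappa^2/2$. Consequently,

$$
h(\tfrac12)-h(-\tfrac12)=\int_{-1/2}^{1/2}\Big(1-\frac{\phi}{\kappa^2}\Big)h'\,\mathsf d\tau,\qquad
\Big\|1-\frac\phi{\kappa^2}\Big\|^2\le1-\frac1{2\kappa^2}.
$$

The Cauchy–Schwarz inequality gives the second bound in (13).

For almost every $\tau\in[-\frac12,0]$, we have $\phi(\tau)=\varrho([-\frac14,\tau+\frac14])$. By Fubini's theorem,

$$
\int_{-1/2}^0\phi(\tau)h'(\tau+\tfrac12)\,\mathsf d\tau=\int_{[-1/4,1/4]}\big[h(\tfrac12)-h(t+\tfrac14)\big]\,\mathsf d\varrho(t)=h(\tfrac12).
$$

Hence $|h(\frac12)|^2\le\frac{\kappa^2}4\int_0^{1/2}|h'|^2$. The same argument applies to $h(-\tau)$, and adding the two estimates gives the first bound. □

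## 4. Main results on the comparison of dictionaries

We begin with arbitrary kernels.

**Theorem 1.** *The dictionary $\mathcal G$ certifies every system (1) with $\mathbb L^2$ kernels that $\mathcal F$ certifies if and only if $\mathcal F\subseteq\mathcal G$.*

*Proof.* If $\mathcal F\subseteq\mathcal G$, a functional for $\mathcal F$ is also a functional for $\mathcal G$, with the same form $\mathcal D$.

Suppose that $\mathcal F\not\subseteq\mathcal G$. Take $\nu=1$ and the state $(x_0,x_1,x_2)\in\mathbb R^d\times\mathbb R\times\mathbb R$. With $m=\int\boldsymbol f(\tau)y(t+\tau)\,\mathsf d\tau$ and $e=x_0-m$, consider

$$
\begin{aligned}
\dot x_0&=\boldsymbol f(0)y-\boldsymbol f(-r)y(t-r)-Mm-e,\\
\dot x_1&=-x_1+e_j,\qquad \dot x_2=-x_2+x_1,\qquad y=c_1x_1+c_2x_2 .
\end{aligned}
$$

The component $e_j$ of $e$ and the real numbers $c_1,c_2$ are chosen below.

By (3), $\dot e=-e$, so $\chi=(e,x_1,x_2)$ obeys a stable ODE. Choose $X\succ0$ such that the derivative of $\chi^\top X\chi$ is at most $-|\chi|^2-(1+r)y^2$. Then $\eta^\top P\eta=\chi^\top X\chi$ and $Q=R=1$ satisfy (4) and (5) for $\mathcal F$.

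Next, $(1,\mathsf e^{-\mathrm i\omega r},\Pi_{\mathcal G}\mathsf e^{\mathrm i\omega\tau})$ is a $\mathcal G$-tone on which $\Sigma_{Q,R}\ge0$ for all $Q,R>0$. The entire function

$$
\delta(\omega)=\int(\boldsymbol f-\Pi_{\mathcal G}\boldsymbol f)\mathsf e^{\mathrm i\omega\tau}\,\mathsf d\tau
$$

is not identically zero. Fix $\omega\ne0$, regular for $\mathcal F$, with $\delta(\omega)\ne0$. For this tone,

$$
\boldsymbol f(0)-\boldsymbol f(-r)\mathsf e^{-\mathrm i\omega r}=(\mathrm i\omega I+M)(m+\delta(\omega)).
$$

The equations $\dot\xi=\mathrm i\omega\xi$ therefore become

$$
e=\frac{(\mathrm i\omega I+M)\delta(\omega)}{1+\mathrm i\omega}\ne0,\qquad x_1=\frac{e_j}{1+\mathrm i\omega},\qquad x_2=\frac{x_1}{1+\mathrm i\omega}.
$$

Choose $j$ with $e_j\ne0$. Then $x_1$ and $x_2$ are linearly independent over $\mathbb R$, so we can choose $c_1,c_2$ with $y=1$. By Lemma 2, (4) is infeasible for $\mathcal G$. □

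**Remark 2.** For the functional (2), this settles the hierarchy question of Feng *et al.* (2017). A sequence of dictionaries gives a hierarchy on all systems (1) exactly when the spaces are nested. Orthogonality plays no role.

Without distributed terms, inclusion is no longer necessary. Let $\boldsymbol g$ and $\boldsymbol k$ be orthonormal bases of $\mathcal G$ and $\mathcal F+\mathcal G$, and define constant matrices by

$$
\boldsymbol k'=M_+\boldsymbol k,\qquad \boldsymbol f=T_1\boldsymbol k,\qquad \boldsymbol g=T_2\boldsymbol k,\qquad B=\begin{bmatrix}\boldsymbol k(0)&-\boldsymbol k(-r)\end{bmatrix}.
$$

**Theorem 2.** *For two dictionaries $\mathcal F$ and $\mathcal G$, the following statements are equivalent.*

*(i) $\mathcal F\sqsubseteq\mathcal G$.*

*(ii) Every system (1) that is certified by $\mathcal F$, and whose kernels have entries in $\mathcal F\cap\mathcal G$, is certified by $\mathcal G$.*

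*(iii) For every system (12) with $n\le12$ and $\nu=2$, feasibility of (4) and (5) for $\mathcal F$ implies feasibility of (4) for $\mathcal G$.*

*(iv) There exist $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma=1$ such that, for all $y,u\in\mathbb C$ and all $\omega$ regular for both dictionaries,*

$$
E_{\mathcal F}(\omega;y,u)\le\alpha r|y|^2+\beta r|u|^2+\gamma E_{\mathcal G}(\omega;y,u). \tag{14}
$$

*(v) There exist $X=X^\top$ and $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma=1$ such that*

$$
\begin{bmatrix}T_1^\top T_1-\gamma T_2^\top T_2-\mathbf{Sy}(XM_+)&XB\\ B^\top X&-r(\alpha\oplus\beta)\end{bmatrix}\preceq0. \tag{15}
$$

*Proof.* The implications (ii)⇒(i)⇒(iii) are immediate. The equivalence of (iv) and (v) is the nonstrict KYP lemma for the controllable pair $(-M_+,B)$. It remains to prove (iv)⇒(ii) and (iii)⇒(iv).

**(iv)⇒(ii).** Let $(P,Q,R)$ be a certificate for $\mathcal F$. We first claim that for each $\mathcal G$-tone $(y,u,\psi)$ there is an $\mathcal F$-tone $(y,u,\hat\psi)$ at the same frequency with

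$$
\Pi_{\mathcal F\cap\mathcal G}\hat\psi=\Pi_{\mathcal F\cap\mathcal G}\psi,\qquad
\|\hat\psi\|_R^2\le\alpha r|y|_R^2+\beta r|u|_R^2+\gamma\|\psi\|_R^2 . \tag{16}
$$

We may replace $\psi$ by $\Pi_{\mathcal G}\psi$. At a frequency regular for both dictionaries, take $\hat\psi=p_{\mathcal F}(\omega;y,u)$. Both projections in (16) equal $p_{\mathcal F\cap\mathcal G}(\omega;y,u)$, by uniqueness. The inequality follows by applying (14) to the components of $R^{1/2}y$ and $R^{1/2}u$.

For the remaining frequencies, note that controllability gives the linear equations of a $\mathcal G$-tone full row rank at every $\omega$. Their solution space is therefore continuous in $\omega$, and any tone is a limit of tones at regular frequencies. The corresponding functions $\hat\psi$ lie in a finite-dimensional space and are bounded by (16). Any limit point proves the claim.

Choose $\epsilon>0$ such that $\mathcal D+\epsilon r|y|^2$ is still negative definite, and set

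$$
Q'=Q+\beta rR,\qquad R'=\gamma R+\epsilon I .
$$

By (16) and $\alpha+\beta+\gamma=1$,

$$
\Sigma_{Q',R'}(y,u,\psi)\le\Sigma_{Q,R}(y,u,\hat\psi)+\epsilon r|y|^2-\epsilon\|\psi\|^2 . \tag{17}
$$

If $\Pi_{\mathcal G}\psi=0$, then (16) and (17) hold with $\hat\psi=0$, for all $y,u$.

Replacing $\psi$ by $\hat\psi$ leaves the distributed terms unchanged. It therefore maps each vector of kind (a) or (b) in Lemma 2 for $\mathcal G$ to a vector of the same kind for $\mathcal F$. The term of $\mathcal D$ containing $P$ vanishes on the latter. Thus

$$
\Sigma_{Q,R}(y,u,\hat\psi)+\epsilon r|y|^2-s\le0,
$$

with strict inequality if $(\xi,u,w)\ne0$. Together with (17), this gives (7) for $\mathcal G$ and $(Q',R')$. So (4) is feasible for $\mathcal G$. The system is stable by Lemma 1, and the same lemma shows that the new functional is nonnegative.

**(iii)⇒(iv).** Suppose that (iv) fails. For scalar $y,u$ and $\omega$ regular for both dictionaries, put

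$$
\sigma_0=|y|^2-|u|^2,\qquad\sigma_{\mathcal F}=r|y|^2-E_{\mathcal F},\qquad\sigma_{\mathcal G}=r|y|^2-E_{\mathcal G}.
$$

Regularity gives

$$
\sigma_{\mathcal G}(\omega;1,\mathsf e^{-\mathrm i\omega r})=\|\mathsf e^{\mathrm i\omega\tau}-\Pi_{\mathcal G}\mathsf e^{\mathrm i\omega\tau}\|^2>0. \tag{18}
$$

*Step 1: three scalar tones.* We use a separation argument, as in the lossless S-procedure of Megretski & Treil (1993). We claim that the convex cone generated by the values of $(\sigma_0,\sigma_{\mathcal G},\sigma_{\mathcal F})$ meets the open octant with signs $(+,+,-)$.

Otherwise there are $a,b,c\ge0$, not all zero, with $a\sigma_0+b\sigma_{\mathcal G}\le c\sigma_{\mathcal F}$ everywhere. Slightly reducing $|u|$ in (18) makes both $\sigma_0$ and $\sigma_{\mathcal G}$ positive. Hence $c>0$, and we may take $c=1$. This is (14) with $\beta=a/r$, $\gamma=b$ and $\alpha=1-\beta-\gamma$. Letting $\omega\to\infty$ with $u=0$ gives $\alpha\ge0$, so (iv) would hold.

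By Carathéodory's theorem, there are three triples $(\omega_k,y_k,u_k)$ whose values satisfy

$$
\sum_k\sigma_0^k>0,\qquad\sum_k\sigma_{\mathcal G}^k>0,\qquad\sum_k\sigma_{\mathcal F}^k<0 .
$$

*Step 2: a second channel.* Lemma 4 requires each tone to be negative, whereas Step 1 gives only a negative sum. We use a second channel to redistribute this sum.

Choose $t>0$ such that the numbers $a_k=t\sigma_0^k+\sigma_{\mathcal F}^k$ have a negative sum. Put $c_k=-a_k+\frac16\sum_ja_j$. Then $a_k+c_k<0$ and $\sum_kc_k>0$. Define

$$
\check y_k=L,\qquad \check u_k=\mathsf e^{-\mathrm i\omega_kr}\sqrt{L^2-c_k}.
$$

Then $\sigma_0(\check y_k,\check u_k)=c_k$. By (18), we can fix $L$ so large that $\sigma_{\mathcal G}(\omega_k;\check y_k,\check u_k)>0$ for each $k$.

To each $\omega_k$ attach the two pairs

$$
Y=\begin{bmatrix}y_k\\ \pm\check y_k\end{bmatrix},\qquad U=\begin{bmatrix}u_k\\ \pm\check u_k\end{bmatrix},
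$$

with equal signs. For $Q=t\oplus1$ and $R=1\oplus\rho$, the left side of (11) on these pairs is

$$
a_k+c_k+\rho\,\sigma_{\mathcal F}(\omega_k;\check y_k,\check u_k),
$$

which is negative for small $\rho>0$. Now sum over the six pairs, with $p=p_{\mathcal G}(\omega_k;Y,U)$:

$$
Z_0=\sum(YY^*-UU^*),\qquad Z_1=\sum\Big(rYY^*-\int pp^*\,\mathsf d\tau\Big).
$$

The opposite signs cancel the off-diagonal entries, and the diagonal entries are positive. Thus $Z_0\succ0$ and $Z_1\succ0$.

*Step 3: the separating system.* Perturb the six frequencies slightly, so that they are nonzero and have distinct absolute values. All the strict inequalities persist. Lemma 4 gives a system (12) with $n=12$ and $\nu=2$ that satisfies (4) and (5) for $\mathcal F$.

Suppose that (4) held for $\mathcal G$ with some $Q',R'\succ0$. Adding the six instances of (7) would give $\operatorname{tr}(Q'Z_0)+\operatorname{tr}(R'Z_1)<0$, which is impossible. Hence (iii) fails. □

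**Corollary 1.** *If $\mathcal F\sqsubseteq\mathcal G$, every exponent of $\mathcal F$ on the imaginary axis is an exponent of $\mathcal G$ with at least the same multiplicity. In particular, if all exponents of $\mathcal F$ lie on that axis, then $\mathcal F\sqsubseteq\mathcal G$ if and only if $\mathcal F\subseteq\mathcal G$.*

*Proof.* The vector $\boldsymbol f(0)$ is cyclic for $M$. If $-\mathrm i\omega_0$ is an exponent of multiplicity $k$, then $(\mathrm i\omega I+M)^{-1}\boldsymbol f(0)$ has a pole of order exactly $k$ at $\omega_0$. So $E_{\mathcal F}(\omega;1,0)$ grows like $|\omega-\omega_0|^{-2k}$. By (14), $E_{\mathcal G}(\omega;1,0)$ must grow at least as fast. □

We now show that a dictionary without sinusoids is always dominated by polynomials. For $\zeta\in(0,1]$, call a dictionary *$\zeta$-damped* if each exponent satisfies $|\operatorname{Re}\lambda|\ge\zeta|\lambda|$. Zero exponents, repeated exponents and real parts of either sign are allowed. The case $\zeta=1$ consists of all dictionaries with real exponents.

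Let $N^*(d,\zeta)$ be the least $N$ such that $\mathcal F\sqsubseteq\mathcal P_N$ for every $\zeta$-damped $\mathcal F$ of dimension at most $d$.

**Theorem 3.** *For every $r>0$, $\zeta\in(0,1]$ and $d\ge2$,*

$$
\max\Big(d,\frac d{85\zeta}\Big)\le N^*(d,\zeta)\le\Big\lceil\frac{16d}\zeta\Big\rceil. \tag{19}
$$

*The upper bound also holds for $d=1$. If $\mathcal F$ has a nonzero imaginary exponent, then $\mathcal F\sqsubseteq\mathcal P_N$ holds for no $N$.*

*Proof.* The last assertion follows from Corollary 1. So does $N^*\ge d$, on taking $\mathcal F=\mathcal P_d$.

An affine change of $\tau$ preserves $\zeta$ and the validity of (14). We may therefore take $r=1$ and work on $[-\frac12,\frac12]$. Given $\omega,y,u$, define $a,b$ by $a+b=\mathsf e^{-\mathrm i\omega/2}y$ and $a-b=\mathsf e^{\mathrm i\omega/2}u$. Then $|y|^2+|u|^2=2(|a|^2+|b|^2)$. Substituting $h=\mathsf e^{\mathrm i\omega\tau}f$ in (8) gives

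$$
E_{\mathcal F}=\sup_{0\neq h\in\mathsf e^{\mathrm i\omega\tau}\mathcal F_{\mathbb C}}\frac{|\Lambda(h)|^2}{\|h'\|^2},\qquad
\Lambda(h)=a\big[h(\tfrac12)-h(-\tfrac12)\big]+b\big[h(\tfrac12)+h(-\tfrac12)\big]. \tag{20}
$$

**Upper bound.** The spaces $\mathcal P_N$ are nested, so we may assume $\dim\mathcal F=d\ge1$. Let $N=\lceil16d/\zeta\rceil$. By Theorem 2, it suffices to prove

$$
E_{\mathcal F}\le\tfrac14|y|^2+\tfrac14|u|^2+\tfrac12E_{\mathcal P_N}\qquad\text{for all }\omega\ne0. \tag{21}
$$

The exponents of $h$ in (20) are $\lambda+\mathrm i\omega$, where $\lambda$ is an exponent of $\mathcal F$. They satisfy $|\lambda+\mathrm i\omega|\ge\zeta|\omega|$. Indeed, for $\lambda\ne0$ the distance from $-\mathrm i\omega$ to the line $\mathbb R\lambda$ is $|\omega||\operatorname{Re}\lambda|/|\lambda|$. Hence Lemma 5 applies with

$$
\Omega=14d/\zeta,\qquad\kappa=\max(1,\Omega/|\omega|)^{2d}.
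$$

If $|\omega|\ge\Omega$, then $\kappa=1$ and (13) gives $E_{\mathcal F}\le\frac14(|y|^2+|u|^2)$. This proves (21) at such frequencies.

Let $0<|\omega|<\Omega$ and $t=1/(4\kappa^2)$. By (13) and the Cauchy–Schwarz inequality,

$$
E_{\mathcal F}\le\Big(\sqrt{1-2t}\,|a|+\frac\kappa{\sqrt2}|b|\Big)^2
\le\frac{1-2t}{1-t}|a|^2+\frac{\kappa^2}{2t}|b|^2
\le(1-t)|a|^2+2\kappa^4|b|^2 . \tag{22}
$$

To bound $E_{\mathcal P_N}$ from below, put

$$
h_*=\bar a\tau+\kappa^4\bar b,\qquad g=\mathsf e^{-\mathrm i\omega\tau}h_*,\qquad k=N-1\ge15d/\zeta .
$$

Define the polynomial $q$ by $q(-\frac12)=g(-\frac12)$ and $q'=\Pi_{\mathcal P_k}g'$. It has degree less than $N$. Since $\mathcal P_k$ contains the constants, $q(\frac12)=g(\frac12)$ as well. Thus $h=\mathsf e^{\mathrm i\omega\tau}q$ has the same end values as $h_*$, and $(h-h_*)'$ is orthogonal to the constant $h_*'$. By (20),

$$
E_{\mathcal P_N}\ge2\operatorname{Re}\Lambda(h)-\|h'\|^2=|a|^2+4\kappa^4|b|^2-\|(h-h_*)'\|^2 . \tag{23}
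$$

We estimate the last term using $|\omega|\le k$ and $k\ge15$. Wirtinger's inequality gives

$$
\|(h-h_*)'\|\le\Big(1+\frac{|\omega|}\pi\Big)\|g'-q'\|\le\frac k2\|g'-q'\|.
$$

Comparing the projection with interpolation at $k$ Chebyshev nodes gives

$$
\|g'-q'\|\le\frac{2}{4^kk!}\sup|g^{(k+1)}|\le\frac{4k|\omega|^k}{4^kk!}\big(|a|+\kappa^4|b|\big).
$$

Now $k!\ge(k/\mathsf e)^k$ and $\mathsf e\Omega/(4k)\le14\mathsf e/60<0.64$. Also $(|\omega|/\Omega)^k\le\kappa^{-4}$, because $k\ge8d$. Finally, $2k^2(0.64)^k$ decreases for $k\ge15$ and is less than $0.56$ at $k=15$. Therefore

$$
\|(h-h_*)'\|^2\le0.56^2\big(\kappa^{-4}|a|+|b|\big)^2\le3\cdot0.56^2\Big(\frac{|a|^2}{2\kappa^8}+|b|^2\Big)\le2t|a|^2+|b|^2 .
$$

Inserting this in (23) yields

$$
\tfrac12\big(|a|^2+|b|^2\big)+\tfrac12E_{\mathcal P_N}\ge(1-t)|a|^2+2\kappa^4|b|^2 .
$$

With (22), this proves (21).

**Lower bound.** The case $\zeta=1$ is covered by $N^*\ge d$, so let $\zeta<1$. Put

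$$
k=\lfloor d/2\rfloor\ge d/3,\qquad\mu=k/2,\qquad\omega=\mu\sqrt{1-\zeta^2}/\zeta .
$$

Let $\mathcal F$ have the exponents $\mu\pm\mathrm i\omega$, each with multiplicity $k$. It is $\zeta$-damped, and

$$
h(\tau)=\mathsf e^{\mu\tau}\sum_{j=0}^{k-1}\frac{(-\mu\tau)^j}{j!}
$$

is admissible in (20). We have $h(0)=1$ and $h'=\mu\mathsf e^{\mu\tau}(-\mu\tau)^{k-1}/(k-1)!$. Stirling's lower bound gives

$$
\|h'\|\le\frac{2k\,\mathsf e^{k/4}(k/4)^k}{k!\sqrt{2k-1}}\le\frac2{\sqrt{2\pi}}\Big(\frac{\mathsf e^{5/4}}4\Big)^k<1 .
$$

Hence $|h(\frac12)|+|h(-\frac12)|\ge2-\|h'\|>\|h'\|$. It follows that $E_{\mathcal F}(\omega;y,u)>1$ for some $y,u$ of modulus one.

If $14N\le\omega$, Lemma 5 with $\kappa=1$ gives $E_{\mathcal P_N}(\omega;y,u)\le\frac12$. The right side of (14) is then at most one, so (14) fails. By Theorem 2,

$$
N^*>\frac\omega{14}\ge\frac{d\sqrt{1-\zeta^2}}{84\zeta}.
$$

Together with $N^*\ge d$, this gives $(84^2+1)(N^*)^2\ge d^2/\zeta^2$, which completes the proof of (19). □

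**Remark 3.** Suppose that a system without distributed terms satisfies the LMIs (4) and (5) of Feng *et al.* (2017) for a $\zeta$-damped dictionary of dimension $d$. By Theorem 3 and Lemma 3, it satisfies the LMIs (4) and (9) for $\lceil16d/\zeta\rceil$ Legendre polynomials, with the same supply rate. Thus one semidefinite program gives an $\mathbb L^2$ gain bound at least as good as any search over the $d$ exponents in that sector. We do not claim that the Legendre certificate satisfies the more restrictive condition (5).

**Remark 4.** Suppose that the kernels have entries in a dictionary $\mathcal K\subseteq\mathcal F$, where $\mathcal F$ is $\zeta$-damped of dimension $d$. By Theorem 2(ii), $\mathcal F$ can then be replaced by $\mathcal K+\mathcal P_{\lceil16d/\zeta\rceil}$. Theorem 1 shows that $\mathcal K$ cannot be dropped in general.

## 5. Examples

### 5.1. Trigonometric and Legendre dictionaries

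Feng *et al.* (2017, Section 5.1) compare Legendre polynomials with

$$
\mathcal T_K=\operatorname{span}\{1,\ \sin12k\tau,\ \cos12k\tau:\ 1\le k\le K\}.
$$

By Corollary 1, $\mathcal T_K$ and $\mathcal P_N$ are incomparable for all $K\ge1$ and $N\ge2$. For each $N$, there is a system (12) with at most twelve states that the three functions in $\mathcal T_1$ certify and $N$ polynomials do not. The advantage of sinusoids therefore persists without any oscillating kernel. Conversely, for each $K$, some such system is certified by $\{1,\tau\}$ and not by $\mathcal T_K$.

### 5.2. One real exponential

Let $r=1$ and $\mathcal F=\operatorname{span}\{\mathsf e^{\lambda\tau}\}$ with real $\lambda\ne0$. By (8),

$$
E_{\mathcal F}=\frac{|c_1(y+u)+c_2(y-u)|^2}{\omega^2+\lambda^2},\qquad c_1^2=\frac\lambda2\tanh\frac\lambda2,\quad c_2^2=\frac\lambda2\coth\frac\lambda2,
$$

where $c_1,c_2$ are real and $c_2>|c_1|$.

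For $\mathcal G=\{0\}$, the Cauchy–Schwarz inequality shows that (14) is solvable exactly when $4c_2^2\le\lambda^2$. This is equivalent to $c_1^2\ge1$, that is, to $|\lambda|\ge2.399\ldots$ Precisely in this range, the exponential adds nothing to the delay-independent test on any system without distributed terms.

Now let $c_1^2<1$ and $\mathcal G=\mathcal P_2$. With $X=\omega^2$,

$$
E_{\mathcal P_2}=\frac{|y-u|^2}X+\frac3X\Big|y+u-\frac{2(y-u)}{\mathrm i\omega}\Big|^2 .
$$

Inverting the $2\times2$ form on the right side of (21) shows that (21) with $N=2$ is equivalent to

$$
c_1^2(8X^2+32X+384)+c_2^2(8X^2+96X)\le(X+\lambda^2)(X^2+16X+96).
$$

This holds coefficient by coefficient, since $c_1^2\le\min(1,\lambda^2/4)$ and $c_2^2\le1+\lambda^2/12$. Hence $\mathcal P_2$ dominates every single real exponential.

The dictionary $\mathcal P_1$ does not do so. For $\mathcal G=\mathcal P_1$, taking $y=u$ and $\omega\to0$ in (14) forces $\gamma\le1-4c_1^2/\lambda^2$, which tends to zero with $\lambda$. Then (14) fails for small $\lambda$ at $\omega=1$, $y=1$, $u=-1$. Thus $N^*(1,\zeta)=2$.

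## 6. Conclusion

We have characterized domination between dictionaries for the one-delay functional (2). With arbitrary kernels it is inclusion, and without distributed terms it is the LMI (15). In the latter case, replacing $d\ge2$ exponential polynomials with damping ratio at least $\zeta$ requires of the order of $d/\zeta$ Legendre polynomials in the worst case, while sinusoids cannot be replaced at any finite order. The constants in (19) have not been optimized. Functionals with derivative terms or several delay intervals remain to be compared.
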